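# When Noise Hides Corruption: The Exact Failure of Additivity in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process (GP) bandit optimization with rewards that are both noisy and adversarially corrupted, subject to a known budget $C$. We ask whether the minimax regret is, up to logarithmic factors, the regret under noise alone plus the regret under corruption alone. We show that it is not, and we determine by how much it can exceed this sum. With horizon $T$ and maximum information gain at most $\gamma$, the worst-case ratio is

$$1+\min\big\{C\sqrt{\gamma/T},\ \sqrt C,\ \sqrt T/C\big\},$$

up to factors logarithmic in $T$ and the domain size. Its largest value over $C$ is of order $\min\{\gamma^{1/4},T^{1/6}\}$. In particular, there are problems where either disturbance alone costs $O(T^{5/6})$, while the two together force linear regret. Additivity also fails for a fixed kernel on $[0,1]$, for the squared exponential kernel in high dimension, and for the linear kernel on $\ell_p$ balls with $1<p<4/3$.

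## 1 Introduction

GP bandits model the optimization of an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations (Srinivas et al., 2010). In the corrupted version of the problem, an adversary may also alter the observations, by a total of at most $C$ (Bogunovic et al., 2020).

A recurring question is whether the costs of these two disturbances add or multiply. The first regret bound multiplied them. Bogunovic, Li, Krause and Scarlett (2022) obtained the additive bound $O^*(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain. They compared it with lower bounds that are also sums, with one term proved in the absence of corruption and the other in the absence of noise.

An upper bound can have an additive form even when the problem itself is not additive, since its corruption term may exceed the true cost of corruption alone. In this paper we ask the question of the problem itself: *if a kernel is easy to optimize under noise, and easy to optimize under corruption, must it be easy under both?*

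The answer is no. A kernel can force every peak of the reward function to leave a faint trace on many other actions. The trace is too widely spread for the adversary to erase, and the peak is too tall for the noise to cover. When both disturbances are present, the adversary erases the peak and the noise covers the trace.

**Related work.** The closest work is that of Bogunovic et al. (2022). Their lower bounds for the squared exponential (SE) and Matérn kernels combine those of Scarlett et al. (2017) with the noiseless corruption bounds of Cai and Scarlett (2021). For independent arms, the step from multiplicative to additive bounds was made between Lykouris et al. (2018) and Gupta et al. (2019).

For linear bandits in dimension $d$, the optimal regret is $d\sqrt T+dC$ up to logarithms (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024). This is a worst case over action sets, so it does not decide additivity for a given one. Without corruption, Ma and Scarlett (2026) showed that $\sqrt{T\gamma_T}$ is near-optimal for general kernels, and we use their lower bound. Mixed random and adversarial errors have been studied in estimation (e.g., Bekri et al., 2025). We are not aware of an earlier comparison of the three minimax regrets considered here.

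Several of our tools are classical. Obtaining linear estimators from a modulus of continuity comes from optimal recovery (see Donoho, 1994). Comparing true and estimated gaps by induction over epochs comes from contextual bandits (Agarwal et al., 2014). Our hard kernels use error correction over the reals (Candès and Tao, 2005) and low-coherence partial Fourier matrices (Xia et al., 2005).

**Contributions.**

- We construct kernels for which noise and corruption together cost polynomially more than the sum of their separate costs.
- We prove a matching upper bound for all kernels and budgets. Its main step is a reduction showing that unit-variance noise is no more harmful, up to logarithms, than a corruption budget of $\sqrt T$.
- We determine all three minimax regrets for a fixed kernel on $[0,1]$, and find an unavoidable term $\sqrt{CT}$ that neither disturbance explains alone. We also give separations for the SE and linear kernels.

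## 2 Problem Setting and Preliminaries

Let $k$ be a positive semidefinite kernel on $\mathcal X$ with $k(x,x)\le1$, and let $\mathcal F$ be the unit ball of its RKHS $\mathcal H_k$. The domain is finite unless stated otherwise. The reward function $f\in\mathcal F$ is unknown, and satisfies $|f|\le 1$. In round $t=1,\dots,T$, a possibly randomized learner chooses $x_t$ and observes

$$\tilde y_t=f(x_t)+\sigma\epsilon_t+c_t,$$

where the $\epsilon_t$ are independent standard Gaussians. We use the adversary of Bogunovic et al. (2022):

- It knows $f$ and the history, and it sees $x_t$ before choosing $c_t$.
- It must satisfy $\sum_t|c_t|\le C$, and the learner knows $C$.

Write $\Delta_f(x)=\max f-f(x)$. The regret is $R_T=\sum_t\Delta_f(x_t)$, and the minimax regret is

$$\mathcal R(T,\sigma,C)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F,\ \text{adversary}}\mathbb E[R_T].$$

For $T\ge2$ and $1\le C\le T$, we compare the regret under noise, under corruption, and under both:

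$$R_{\rm n}=\mathcal R(T,1,0),\qquad R_{\rm c}=\mathcal R(T,0,C),\qquad R_{\rm nc}=\mathcal R(T,1,C).$$

We have $R_{\rm nc}\ge\max\{R_{\rm n},R_{\rm c}\}$, since an adversary can stay idle and a learner can add its own noise. We study the *interaction factor*

$$\Lambda=\frac{R_{\rm nc}}{R_{\rm n}+R_{\rm c}+\sqrt T}.$$

The term $\sqrt T$ matters only for nearly constant kernels, since $R_{\rm n}=\Omega(\sqrt T)$ for each fixed non-constant kernel (Ma and Scarlett, 2026).

The maximum information gain is $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+K_T)$, where $K_T$ is the kernel matrix. We set $L=\ln(2T^2|\mathcal X|)$. The notation $O^*(\cdot)$ hides absolute constants and powers of $L$.

### 2.1 Parity-Check Kernels

Let $q$ be an odd prime. For $\xi,u\in\mathbb F_q^2$, let $\chi_\xi(u)=e^{2\pi i\langle\xi,u\rangle/q}$. Let $P=\{(t,t^2):t\in\mathbb F_q\}$ and $\Xi=P\cup(-P)$. Define $V_q$ to be the space of real functions on $\mathbb F_q^2$ orthogonal to $\chi_\xi$ for all $\xi\in\Xi$. The orthogonal projection onto $V_q$ has entries

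$$\Pi_q(x,z)=\mathbf 1\{x=z\}-r(x-z),\qquad r=q^{-2}\sum_{\xi\in\Xi}\chi_\xi .$$

A *parity-check kernel* is defined on a disjoint union of blocks. Block $b$ is a copy of $\mathbb F_{q_b}^2$ with a scale $s_b\in(0,1]$. The kernel equals $s_b^2\Pi_{q_b}$ within block $b$ and zero between blocks. Its unit ball is

$$\mathcal F=\Big\{(f_b)_b:\ f_b\in V_{q_b},\ \sum_b\|f_b\|_2^2/s_b^2\le1\Big\}.$$

Each block is therefore a $q^2$-armed bandit whose means obey $2q-1$ linear constraints.

**Lemma 1 (Parity checks).** *Every $f\in V_q$ sums to zero. Moreover:*

*(a) $\sum_u r(u)^2=r(0)\le\min\{5/9,\,2/q\}$.*

*(b) There is a function $G$ with $|G(u)|\le q^{-1/2}$ for $u\neq0$, such that $f(x)=-\sum_{z\ne x}G(x-z)f(z)$ for all $f\in V_q$ and all $x$.*

Part (a) says that the trace $r$ accompanying a peak is faint. Part (b) says that a noiseless learner can nevertheless recover each value using only small weights, which limits the effect of corruption.

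## 3 The Interaction of Noise and Corruption

### 3.1 Algorithm and Confidence Bounds

To bound $\Lambda$ from above, we convert a noiseless algorithm into one that tolerates noise. Treating the noise as additional corruption does not work, because its total magnitude is of order $T$. We instead simulate the noiseless algorithm and use it only to choose a sampling distribution.

Fix a noiseless algorithm $\mathcal A$ for horizon $T$ and budget $C$, with worst-case expected regret at most $\alpha T$, where $\alpha=(R_{\rm c}+1)/T$. For $g\in\mathcal F$, let $\pi_g$ be the law of the action in a uniformly random round when $\mathcal A$ receives the exact values of $g$.

**Lemma 2 (Weights from a noiseless algorithm).** *Let $\|g\|_k\le1/2$, let $\bar x$ maximize $g$, and set $\beta(x)=2\Delta_g(x)+8\alpha$. Then $\mathbb E_{\pi_g}[\Delta_g]\le\alpha$. For each $x$, there is a function $w_x:\mathcal X\to\mathbb R$ such that*

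$$\|w_x\|_\infty\le\beta(x)\frac TC,\qquad \big|u(x)-u(\bar x)-\mathbb E_{\pi_g}[w_xu]\big|\le\beta(x)\|u\|_k\quad\text{for all }u\in\mathcal H_k .$$

The bound on $\|w_x\|_\infty$ controls both the corruption and the noise in a weighted average of observations. This leads to the following algorithm.

> **Algorithm 1 (Noise-tolerant simulation).** Set $f_0=0$. For $h=0,1,\dots$, until $T$ actions have been played:
>
> 1. Set $n_h=2^h$, $\ M_h=1+T/n_h+2(T/C)\sqrt{L/n_h}$, and $g=f_h/(64M_h)$.
> 2. Take $\pi_g$, $\bar x$, $\beta$ and $(w_x)$ from Lemma 2.
> 3. Play $n_h$ independent draws from $\pi_g$. From these rounds, compute $\hat D(x)=n_h^{-1}\sum_t w_x(x_t)\tilde y_t$.
> 4. Choose $f_{h+1}\in\mathcal F$ with $|f_{h+1}(x)-f_{h+1}(\bar x)-\hat D(x)|\le M_h\beta(x)$ for all $x$. If there is none, set $f_{h+1}=0$.

The algorithm serves to compare minimax values, and we do not claim that it is computationally efficient.

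**Proposition 3.** *For every kernel on a finite domain, Algorithm 1 gives*

$$R_{\rm nc}=O\Big((R_{\rm c}+1)\big(\ln T+\sqrt{TL}/C\big)\Big).$$

**Main result.** Define

$$\rho(T,C,\gamma)=\min\big\{C\sqrt{\gamma/T},\ \sqrt C,\ \sqrt T/C\big\}.$$

**Theorem 4 (Main result).** *Let $T\ge2$ and $1\le C\le T$.*

*(i) Every kernel on a finite domain satisfies $\Lambda=O^*\big(1+\rho(T,C,\gamma_T)\big)$.*

*(ii) Let $\gamma\geq 1$ be such that $\rho=\rho(T,C,\gamma)\ge3$. There is a parity-check kernel on at most $\min\{\gamma,T\}$ points for which, with absolute constants,*

$$R_{\rm n}+R_{\rm c}+\sqrt T=O(\rho T/C),\qquad R_{\rm nc}=\Omega(\rho^2T/C).$$

*In particular, $\Lambda=\Omega(\rho)$.*

A kernel on at most $\gamma$ points has $\gamma_T\le\frac\gamma2\ln(1+T)$, so the two parts match up to logarithms. Part (i) extends to continuous kernels on compact domains, with $|\mathcal X|$ replaced by the size of a $1/T$-net in the kernel metric (Appendix D).

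**Corollary 5.** *The following hold up to logarithmic factors.*

*(a) Every kernel is additive when $C\le\sqrt{T/\gamma_T}$ or $C\ge\sqrt T$.*

*(b) The largest interaction factor, over budgets and over kernels with information gain at most $\gamma$, is $\min\{\gamma^{1/4},T^{1/6}\}$.*

*(c) For $C=T^{1/3}$, there is a kernel with $R_{\rm n}+R_{\rm c}=O(T^{5/6})$ and $R_{\rm nc}=\Omega(T)$.*

In (a) we have $\rho\le1$. Multiplying the terms that define $\rho$ gives $\rho^2\le\sqrt\gamma$ and $\rho^3\le\sqrt T$. For $\gamma\le T^{2/3}$, the choice $C=\sqrt T/\gamma^{1/4}$ gives $\rho=\gamma^{1/4}$. This proves (b), and (c) is the case $\gamma=T^{2/3}$.

### 3.2 Applications to Specific Kernels

The kernel in Theorem 4(ii) depends on $T$ and $C$. A single kernel also suffices for a polynomial separation.

**Theorem 6 (A fixed kernel).** *There is a continuous kernel on $[0,1]$ such that, for all $T\ge2$ and $T^{1/8}\le C\le T$,*

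$$R_{\rm n}=\Theta(T^{2/3}),\qquad R_{\rm c}=\Theta(T^{3/7}C^{4/7}),$$

*and, up to powers of $\ln T$,*

$$R_{\rm nc}\asymp T^{2/3}+T^{3/7}C^{4/7}+\min\{\sqrt{CT},\,T^{5/7}\}.$$

The last term dominates throughout $T^{1/3}\ll C\ll T^{1/2}$. In this range the regret grows as $\sqrt{CT}$ until $C=T^{3/7}$, and then stays at $T^{5/7}$. On that plateau the adversary has spare budget, but the noise cannot cover a stronger trace.

Additivity also fails for two standard kernels.

**Theorem 7 (SE kernel).** *Let $q\ge5$ be prime, $n=q^2$, $T=q^7$ and $C=q^3$. There is a set of $n$ points in $\mathbb R^n$ on which the kernel $e^{-\|v-v'\|^2/2}$ has $\Lambda=\Omega(n^{1/4})$.*

By Corollary 5(b), this is the largest possible order on $n$ points, up to logarithms.

**Theorem 8 (Linear kernel).** *Fix $1<p<4/3$, and let $p'=p/(p-1)$ and $\kappa=(p'-4)/p'^2>0$. Consider the linear kernel on the unit $\ell_p$ ball of $\mathbb R^d$, with $C=d^{3/p'+\kappa}$ and $T=\lceil d^{1+2/p'+2\kappa}\rceil$. Then $R_{\rm nc}\ge T/16$, whereas $R_{\rm n}+R_{\rm c}=O_p(Td^{-\kappa/2})$.*

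### 3.3 Comparisons to Existing Bounds

Table 1 lists one instance of each separation.

| Kernel | Parameters | Noise only | Corruption only | Both |
|---|---|---|---|---|
| Parity-check | $C=T^{1/3}$ | $O(T^{5/6})$ | $O(T^{5/6})$ | $\Omega(T)$ |
| Fixed, on $[0,1]$ | $C=T^{3/7}$ | $O(T^{2/3})$ | $O(T^{33/49})$ | $\Omega(T^{35/49})$ |
| SE, on $n$ points | $T=n^{7/2}$, $C=n^{3/2}$ | $O(n^{9/4})$ | $O(n^{9/4})$ | $\Omega(n^{5/2})$ |
| Linear, on the $\ell_{8/7}$ ball | $T\asymp d^{11/8}$, $C=d^{7/16}$ | $O(T^{43/44})$ | $O(T^{43/44})$ | $\Omega(T)$ |

*Table 1: Minimax regret under each disturbance and under both.*

- **Upper bounds.** Our results are consistent with the additive bound of Bogunovic et al. (2022), but they limit how far it can be improved. The first row has $n\asymp T^{2/3}$ actions, and without noise each unit of corruption costs $O(n^{3/4})$. Yet any bound of the form $O^*(\sqrt{T\gamma_T})+aC$ requires $a=\Omega(n)$.
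- **Lower bounds.** Adding an uncorrupted lower bound to a noiseless one can lose a factor of $\gamma_T^{1/4}$, up to logarithms, even when both bounds are tight. When both are tight, it never loses more.
- **Earlier techniques.** The first two terms of $\rho$ in Theorem 4(i) follow from a kernel version of the elimination algorithm of Liu et al. (2024), combined with the lower bound of Ma and Scarlett (2026). The third term, which is needed for the exponents $1/4$ and $1/6$, comes from Proposition 3.

## 4 Conclusion

We have shown that the costs of noise and corruption in GP bandits do not add in general, and we have determined their worst-case interaction at every budget up to logarithms. Our upper bound depends logarithmically on the size or covering number of the domain. It remains open whether $d^{1/4}$ is also the worst case for $d$-dimensional linear bandits with exponentially many actions. The case of unknown $C$ is another natural direction.

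# Supplementary Material (Appendix)

## A Preliminaries

Let $\phi(x)=k(\cdot,x)$. For a distribution $\pi$ on the finite set $\mathcal X$, define

$$\Sigma_\pi=\mathbb E_\pi[\phi\phi^\top],\qquad A_\pi=\Sigma_\pi+I/T,\qquad d(\pi)=\operatorname{tr}(\Sigma_\pi A_\pi^{-1}).$$

For $S\subseteq\mathcal X$, let $\nu_S$ maximize $\ln\det A_\pi$ over distributions on $S$. Differentiating in the direction of a point mass gives

$$\phi(x)^\top A_{\nu_S}^{-1}\phi(x)\le d(\nu_S)\qquad(x\in S).\tag{1}$$

The effective dimension is $d_T=d(\nu_{\mathcal X})$, which is at most $|\mathcal X|$. We use three known results.

- **General lower bound** (Ma and Scarlett, 2026, Section 2.2). If $d_T\ge4$, then $R_{\rm n}\ge\sqrt{Td_T}/16$. Hence, in all cases,
$$\sqrt{Td_T}\le16(R_{\rm n}+\sqrt T).\tag{2}$$
- **MOSS** (Lattimore and Szepesvári, 2020, Theorem 9.1). On a domain of $n$ points,
$$R_{\rm n}\le39\sqrt{nT}+2n.\tag{3}$$
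- **Kashin's theorem** (Kashin, 1977). There is an absolute $c_0>0$ such that, for each $d$, some orthogonal matrix $U$ satisfies $\|v\|_1+\|Uv\|_1\ge c_0\sqrt d\,\|v\|_2$ for all $v\in\mathbb R^d$.

The next lemma is of a standard type, and we include a short proof.

**Lemma 9.** *We have $d(\pi)\le2d_T$ for every $\pi$, and $d_T\le6\gamma_T$.*

*Proof.* For any $\pi$ and $\pi'$, monotonicity of eigenvalues gives

$$d(\pi)\le\operatorname{tr}\big((\Sigma_\pi+\Sigma_{\pi'})(\Sigma_\pi+A_{\pi'})^{-1}\big)\le\operatorname{tr}\big((\Sigma_\pi+\Sigma_{\pi'})A_{\pi'}^{-1}\big)\le2\max_x\phi(x)^\top A_{\pi'}^{-1}\phi(x).$$

Taking $\pi'=\nu_{\mathcal X}$ and using (1) proves the first claim.

For the second, choose $x_1,\dots,x_T$ greedily to maximize the GP posterior variance $\sigma_{t-1}^2$ with unit regularization. Let $\pi'$ be their empirical distribution. Then

$$\phi(x)^\top A_{\pi'}^{-1}\phi(x)=T\sigma_T^2(x)\le\sum_t\sigma_{t-1}^2(x_t)\le\sum_t\log_2\big(1+\sigma^2_{t-1}(x_t)\big)=\log_2\det(I+K_T)\le3\gamma_T.\qquad\blacksquare$$

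## B Corrupted Confidence Bounds

**Proof of Lemma 2.** The bound $\mathbb E_{\pi_g}[\Delta_g]\le\alpha$ is the regret guarantee of $\mathcal A$ on $g$.

Suppose that $\|u\|_k\le1/2$ and $\mathbb E_{\pi_g}|u|\le C/(2T)$. Run $\mathcal A$ on the exact values of $g$. By Markov's inequality, the event $\mathcal E=\{\sum_t|u(x_t)|\le C\}$ has probability at least $1/2$.

Both $g+u$ and $g-u$ lie in $\mathcal F$. For each of them, consider the adversary that changes the observation to $g(x_t)$ for as long as its budget permits. With the same random seed, all three runs choose the same actions on $\mathcal E$. On this event, the regrets for $g+u$ and $g-u$ sum to at least

$$\sum_t\big[(g+u)(x)+(g-u)(\bar x)-2g(x_t)\big]\ge T\big[u(x)-u(\bar x)-\Delta_g(x)\big].$$

Both regrets are nonnegative and have expectation at most $\alpha T$. It follows that $u(x)-u(\bar x)\le\Delta_g(x)+4\alpha=\beta(x)/2$. By symmetry and rescaling, every $u\in\mathcal H_k$ satisfies

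$$|u(x)-u(\bar x)|\le\beta(x)\Big(\|u\|_k+\frac TC\,\mathbb E_{\pi_g}|u|\Big).$$

Equip $\mathcal H_k\times L^1(\pi_g)$ with the norm $\|u\|_k+(T/C)\mathbb E_{\pi_g}|v|$. The functional $(u,u)\mapsto u(x)-u(\bar x)$ has norm at most $\beta(x)$ on the diagonal. By the Hahn–Banach theorem, it has an extension

$$(u,v)\mapsto\langle a,u\rangle_k+\mathbb E_{\pi_g}[w_xv]$$

with $\|a\|_k\le\beta(x)$ and $\|w_x\|_\infty\le\beta(x)T/C$. Setting $v=u$ proves the lemma. $\blacksquare$

**Lemma 10.** *With probability at least $1-1/T$, every completed epoch $h$ of Algorithm 1 satisfies*

$$|f(x)-f(\bar x)-\hat D(x)|\le M_h\beta(x)\qquad\text{for all }x.\tag{4}$$

*Proof.* Condition on the history before the epoch, and fix $x$. The variables $w_x(x_t)(f(x_t)+\epsilon_t)$ are i.i.d. By Lemma 2, their mean is within $\beta(x)$ of $f(x)-f(\bar x)$. They are sub-Gaussian with variance proxy $2\|w_x\|_\infty^2$. Their average is therefore within $2\|w_x\|_\infty\sqrt{L/n_h}$ of the mean, except with probability $2e^{-L}$.

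Corruption changes the average by at most $\|w_x\|_\infty C/n_h$. The three errors sum to at most $M_h\beta(x)$. A union bound over actions and over at most $T$ epochs completes the proof. $\blacksquare$

## C Auxiliary Results

**Proof of Lemma 1.** Functions in $V_q$ sum to zero because $0\in\Xi$. Since $q$ is odd, $P\cap(-P)=\{0\}$, so $|\Xi|=2q-1$. Parseval's identity gives $\sum_ur(u)^2=r(0)=(2q-1)/q^2$, which proves (a).

For (b), let $G=q^{-1}\operatorname{Re}\sum_{\xi\in P}\chi_\xi$. Then $G(0)=1$, and $\sum_zG(x-z)f(z)=0$ for $f\in V_q$. If $u_2\ne0$, then $\sum_te^{2\pi i(u_1t+u_2t^2)/q}$ is a quadratic Gauss sum and has modulus $\sqrt q$. If $u_2=0$ and $u_1\neq0$, the sum is zero. $\blacksquare$

All of our lower bounds come from the next lemma. It splits the reward function into a part $c$ that the adversary erases and a part $f-c$ that the noise covers. The two extreme splits are the usual arguments for corruption alone and noise alone. The domain need not be finite.

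**Lemma 11 (Masking).** *Let $(f,c)$ be a random pair taking finitely many values, where $f\in\mathcal F$, $c:\mathcal X\to\mathbb R$, and $\max f-\min f\ge\omega$ always. Suppose that, for every $x$,*

$$\mathbb E|c(x)|\le\frac{C}{4T},\qquad\mathbb E\big(f(x)-c(x)\big)^2\le\frac{\sigma^2}{16T}.$$

*Then $\mathcal R(T,\sigma,C)\ge T\omega/4$. The cases $\sigma=0$ and $C=0$ are allowed.*

*Proof.* Fix a learner. Let $\mathbb P_0$ be the law of the history under zero rewards and no corruption. For a fixed pair $(f,c)$, let $\mathbb P_\pm$ be the law under mean rewards $\pm(f-c)$. Let $\mathcal E=\{\sum_t|c(x_t)|\le C\}$.

When the true function is $\pm f$, let the adversary use $c_t=\mp c(x_t)$ until this would exceed its budget, and $c_t=0$ afterwards. The resulting law agrees with $\mathbb P_\pm$ on $\mathcal E$. On every history, the regrets for $f$ and $-f$ sum to at least $T\omega$. The two expected regrets therefore sum to at least

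$$T\omega\int_{\mathcal E}\min\{d\mathbb P_+,d\mathbb P_-\}\ge T\omega\big[\mathbb P_0(\mathcal E)-\mathrm{TV}(\mathbb P_0,\mathbb P_+)-\mathrm{TV}(\mathbb P_0,\mathbb P_-)\big].$$

We now average over $(f,c)$, which does not affect $\mathbb P_0$. By Markov's inequality, $\mathbb P_0(\mathcal E)$ has average at least $3/4$. If $\sigma>0$, then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)=\frac1{2\sigma^2}\mathbb E_0\sum_t\big(f(x_t)-c(x_t)\big)^2$$

has average at most $1/32$. By Pinsker's and Jensen's inequalities, each total variation term has average at most $1/8$. If $\sigma=0$, then $f=c$ and these terms vanish. The bracket thus has average at least $1/2$, so some instance has expected regret at least $T\omega/4$. $\blacksquare$

**Lemma 12 (Lower bounds).** *Suppose that a parity-check kernel contains $m$ blocks with prime $q$ and scale $s$, and let $n=mq^2$. Then*

$$R_{\rm nc}=\Omega\big(\min\{sT,\,nC,\,\sqrt{qnT}\}\big),$$

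$$R_{\rm n}=\Omega\big(\min\{sT,\sqrt{nT}\}\big),\qquad R_{\rm c}=\Omega\big(\min\{sT,\,C\sqrt{qn}\}\big).$$

*Proof.* Draw $z$ uniformly from the $n$ actions in these blocks. For $0<a\le s$, let $f=a\Pi_q(\cdot,z)$ on the block containing $z$, and $f=0$ elsewhere. Then $f\in\mathcal F$. Since $f$ sums to zero, Lemma 1(a) gives $\max f-\min f\ge f(z)\ge4a/9$. We consider three splits.

- For $R_{\rm nc}$, take $c=a\mathbf 1\{\cdot=z\}$. Then $\mathbb E|c(x)|\le a/n$, and Lemma 1(a) gives $\mathbb E(f(x)-c(x))^2\le2a^2/(qn)$.
- For $R_{\rm n}$, take $c=0$. Since $\Pi_q$ is a projection, $\mathbb Ef(x)^2\le a^2/n$.
- For $R_{\rm c}$, take $c=f$. The first split shows that $\mathbb E|f(x)|\le a/n+a\sqrt{2/(qn)}\le3a/\sqrt{qn}$.

In each case, apply Lemma 11 with the largest $a\le s$ that these bounds permit. $\blacksquare$

Next, we show that a noiseless learner can exploit the parity checks. Some care is needed, because using them requires playing suboptimal actions.

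**Lemma 13 (Noiseless upper bound).** *Consider a parity-check kernel with finitely many blocks. Let $\bar q=\max_bq_b$, $\ \ell_b=\lceil\sqrt{\bar q/q_b}\,\rceil$, and $W=\sum_b\ell_bq_b^2$. Suppose that $|\{x:f(x)\ge v/2\}|\le K(v)$ for all $f\in\mathcal F$ and $v\in(0,1]$. Then*

$$R_{\rm c}\le\frac{10WC}{\sqrt{\bar q}}+W+\sup_{0<v\le1}\min\{Tv,\,3CK(v)\}.$$

*Proof.* Let $f^*=\max f\in[0,1]$. The learner uses two phases.

*Phase 1.* A sweep plays each action of block $b$ exactly $\ell_b$ times, for every $b$. Since each block sums to zero, a sweep has regret $Wf^*$. After $j$ sweeps, let $\bar y(z)$ be the average observation at $z$. Within each block, set

$$\hat f(x)=-\sum_{z\ne x}G(x-z)\bar y(z).$$

On block $b$ we have $\|\bar y-f\|_1\le C/(j\ell_b)$. Lemma 1(b) then gives

$$\|\hat f-f\|_\infty\le e_j:=\frac{C}{j\sqrt{\bar q}}.$$

The phase ends as soon as $\max\hat f>9e_j$.

Let $j$ be the last sweep begun. If $j\ge2$, the test failed after sweep $j-1$, so $f^*\le10e_{j-1}$. The first $j-1$ sweeps thus cost at most $10WC/\sqrt{\bar q}$. The last costs at most $W$.

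*Phase 2.* If the test succeeds, then $f^*>8e_j$. The set $S=\{x:\hat f(x)\ge\max\hat f-2e_j\}$ contains a maximizer of $f$. Its members satisfy $f(x)\ge f^*-4e_j\ge f^*/2$, so $|S|\le K(f^*)$.

The learner now cycles through $S$. After each pass, it removes every action whose total Phase 2 reward is more than $C$ below that of another remaining action. A maximizer is never removed. An action $x$ that survives $i$ passes has $i\Delta_f(x)\le2C$, so it contributes at most $2C+1\le3C$ to the regret. Phase 2 therefore costs at most $\min\{Tf^*,3CK(f^*)\}$. $\blacksquare$

The final lemma adapts the randomized elimination algorithm of Liu et al. (2024), using regularized designs as in Camilleri et al. (2021). We include it for completeness.

**Lemma 14.** *Every kernel on a finite domain satisfies $R_{\rm nc}=O^*(1+\sqrt{Td_T}+Cd_T)$.*

*Proof.* Let $D=2d_T$, and start with the active set $S=\mathcal X$. In epoch $h$, play $n_h=2^h$ independent draws from $\nu_S$. Write $A=A_{\nu_S}$. For $x\in S$, estimate $f(x)$ by the average of $w(x_t)\tilde y_t$, where $w(z)=\phi(x)^\top A^{-1}\phi(z)$.

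By (1) and Lemma 9, we have $|w|\le D$ on $S$ and $\mathbb E_{\nu_S}[w^2]\le D$. The bias is

$$|f(x)-\mathbb E_{\nu_S}[wf]|=T^{-1}|\phi(x)^\top A^{-1}f|\le\sqrt{D/T}.$$

For $j\ge2$, the $j$-th absolute moment of $w(x_t)(f(x_t)+\epsilon_t)$ is at most $D^{j-1}\mathbb E(1+|\epsilon_t|)^j\le9\,j!\,D^{j-1}$. Corruption changes the estimate by at most $DC/n_h$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$, all estimates in each completed epoch $h$ have error at most

$$e_h=O\big(\sqrt{DL/n_h}+D(L+C)/n_h\big).$$

Retain the actions whose estimates are within $2e_h$ of the largest. On this event a maximizer survives, and all survivors have gap at most $4e_h$. The expected regret is at most $4+\sum_h8n_he_h$, summed over completed epochs, which gives the claim. $\blacksquare$

## D Regret Analysis

**Proof of Proposition 3.** Let $\tau_h=64M_h\alpha$, and note that $\tau_h\le2\tau_{h+1}$. We show by induction that, if (4) holds in all epochs before $h$, then

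$$\Delta_{f_h}\le2\Delta_f+4\tau_h,\qquad\Delta_f\le2\Delta_{f_h}+4\tau_h.\tag{5}$$

For $h=0$, this follows from $f_0=0$ and $\tau_0\ge64$.

Suppose that (4) and (5) hold for epoch $h$. Then $f$ is feasible in Step 4. Hence $u=f_{h+1}-f$ satisfies

$$|u(x)-u(\bar x)|\le2M_h\beta(x)=\frac{\Delta_{f_h}(x)}{16}+\frac{\tau_h}4\le\frac{\Delta_f(x)}8+\frac{\tau_h}2 .$$

It follows that $|u(x)-u(x')|\le(\Delta_f(x)+\Delta_f(x'))/8+\tau_h$ for all $x,x'$. Taking $x'$ to maximize $f$ gives

$$\Delta_f(x)\le\Delta_{f_{h+1}}(x)+\tfrac18\Delta_f(x)+\tau_h .$$

Taking $x'$ to maximize $f_{h+1}$ gives

$$\Delta_{f_{h+1}}(x)\le\Delta_f(x)-\Delta_f(x')+\tfrac18\big(\Delta_f(x)+\Delta_f(x')\big)+\tau_h\le\tfrac98\Delta_f(x)+\tau_h .$$

These two inequalities imply (5) for epoch $h+1$.

Whether (5) holds is determined before epoch $h$ begins. Lemma 2 gives $\mathbb E_{\pi_g}[\Delta_{f_h}]\le\tau_h$. When (5) holds, the conditional expected regret of the epoch is therefore at most $6n_h\tau_h$. By Lemma 10, epochs in which (5) fails contribute at most $2$ in expectation. Every epoch that begins has $n_h\le T$, so

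$$\mathbb E[R_T]\le2+384\,\alpha\sum_{h\le\log_2T}\Big(2T+\frac{2T}{C}\sqrt{n_hL}\Big)=O\Big(\alpha T\big(\ln T+\sqrt{TL}/C\big)\Big).\qquad\blacksquare$$

**Proof of Theorem 4(i).** Let $Z=R_{\rm n}+R_{\rm c}+\sqrt T$. By Lemma 14, inequality (2), and the trivial bound $R_{\rm nc}\le2T$,

$$R_{\rm nc}=O^*\big(Z+\min\{Cd_T,T\}\big).$$

By (2) and Lemma 9,

$$Cd_T=C\sqrt{d_T/T}\,\sqrt{Td_T}\le16Z\,C\sqrt{6\gamma_T/T},\qquad\min\{Cd_T,T\}\le\sqrt{CTd_T}\le16Z\sqrt C .$$

Proposition 3 gives $R_{\rm nc}=O^*\big(Z(1+\sqrt T/C)\big)$. The best of these three bounds is the claim. $\blacksquare$

*Compact domains.* Let $\mathcal X'$ be a finite $1/T$-net in the metric $\|\phi(x)-\phi(x')\|_k$. Restricting play to the net gives $R_{\rm nc}(\mathcal X)\le R_{\rm nc}(\mathcal X')+1$.

Conversely, each function in the RKHS on $\mathcal X'$ extends to $\mathcal X$ with the same norm. Rounding a learner's actions to the net changes each mean reward by at most $1/T$. With noise, Pinsker's inequality then gives $R_{\rm n}(\mathcal X')\le R_{\rm n}(\mathcal X)+\sqrt T+1$. Without noise, rounding adds at most one unit of corruption, and halving the observations restores the budget $C$. Hence $R_{\rm c}(\mathcal X')\le2R_{\rm c}(\mathcal X)+1$. Part (i) for $\mathcal X'$ therefore implies it for $\mathcal X$.

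**Proof of Theorem 4(ii).** Let $n_0=\rho^2T/C^2$. The three terms in the definition of $\rho$ give, respectively,

$$n_0\le\gamma,\qquad n_0\le T/C,\qquad n_0\ge\rho^4 .$$

By Bertrand's postulate, there is an odd prime $q\in[\rho^2/2,\rho^2]$. Take $m=\lfloor n_0/q^2\rfloor\ge1$ blocks with this prime, so that $n=mq^2\in[n_0/2,n_0]$. Give each block the scale $s=nC/T\le1$.

Each of $sT$, $nC$ and $\sqrt{qnT}$ is $\Omega(\rho^2T/C)$. Lemma 12 therefore gives the lower bound on $R_{\rm nc}$.

Since $n\le T$, inequality (3) gives $R_{\rm n}+\sqrt T=O(\sqrt{nT})=O(\rho T/C)$.

For $R_{\rm c}$, apply Lemma 13 with $W=n$ and $K(v)=4s^2/v^2$. A weighted geometric mean gives

$$\min\{Tv,\,12Cs^2/v^2\}\le(12C)^{1/3}(sT)^{2/3}\le3Cn^{2/3}.$$

We have $n^{2/3}\le n/\sqrt q$ because $n\ge q^2$, and $n\le nC/\sqrt q$ because $q\le C$. Therefore

$$R_{\rm c}\le14\,nC/\sqrt q=O(\rho T/C).\qquad\blacksquare$$

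## E Analysis of Specific Kernels

### E.1 Proof of Theorem 6

**Construction.** For $b\ge1$, choose a prime $q_b\in(2^b,2^{b+1})$. Let block $b$ have size $N_b=q_b^2$ and scale $s_b=1/N_b$. Number the actions $i=1,2,\dots$ block by block, and place action $i$ at the point $1/i$. Set $\phi(0)=0$, and interpolate the feature map linearly between consecutive points. Since $s_b\to0$, this defines a continuous kernel on $[0,1]$.

For every real $v\ge1$, some $N_b$ lies in $[v,16v]$. Below, $N$ denotes a block size chosen in this way.

**Lower bounds.** In the proof of Lemma 12, extend $c$ by linear interpolation, with $c(0)=0$. By convexity, the conditions of Lemma 11 hold on all of $[0,1]$. We apply Lemma 12 to a single block, so that $s=1/N$ and $\sqrt{qn}=N^{3/4}$.

- With $N\asymp T^{1/3}$, we obtain $R_{\rm n}=\Omega(T^{2/3})$.
- With $N\asymp(T/C)^{4/7}$, we obtain $R_{\rm c}=\Omega(T^{3/7}C^{4/7})$.
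- With $N\asymp\max\{\sqrt{T/C},T^{2/7}\}$, we obtain $R_{\rm nc}=\Omega(\min\{\sqrt{CT},T^{5/7}\})$.

Together with $R_{\rm nc}\ge\max\{R_{\rm n},R_{\rm c}\}$, these prove all the lower bounds.

**Upper bounds.** Restrict play to the blocks of size at most $N$, which contain $O(N)$ actions in total. The maximum of $f$ on these blocks is nonnegative, and $|f|\le1/N$ on all later blocks. The restriction therefore costs at most $T/N$.

With $N\asymp T^{1/3}$, inequality (3) gives $R_{\rm n}=O(T^{2/3})$.

For $R_{\rm c}$ we use Lemma 13, with $\bar q=\sqrt N$ and $W\le2\sqrt{\bar q}\sum_bq_b^{3/2}=O(N)$. An action $i$ in block $b$ has $i\le6N_b$, so $\sum_ii^2f(1/i)^2\le36$. We may thus take $K(v)=O(v^{-2/3})$. Since $\min\{Tv,Cv^{-2/3}\}\le T^{2/5}C^{3/5}$,

$$R_{\rm c}=O\big(CN^{3/4}+N+T^{2/5}C^{3/5}+T/N\big).$$

For $N\asymp(T/C)^{4/7}$ and $T^{1/8}\le C\le T$, every term is $O(T^{3/7}C^{4/7})$. This bound also holds for the restricted problem itself.

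For $R_{\rm nc}$, Lemma 14 with $N\asymp\min\{T^{1/3},\sqrt{T/C}\}$ gives

$$R_{\rm nc}=O^*(T^{2/3}+\sqrt{CT}).$$

Alternatively, raise the budget to $C'=\max\{C,\sqrt T\}$, and apply Proposition 3 to the restricted problem with $N\asymp(T/C')^{4/7}$. This gives

$$R_{\rm nc}=O^*(T^{5/7}+T^{3/7}C^{4/7}).$$

In both cases $L=O(\ln T)$. The smaller of the two bounds proves the theorem. $\blacksquare$

### E.2 Proof of Theorem 7

Let $s=q^{-2}$ and $\Pi=\Pi_q$. Take the points $v_x=s\Pi(\cdot,x)\in\mathbb R^n$ for $x\in\mathbb F_q^2$. They have equal norms, and they are distinct because $|r|\le r(0)<1/2$. Expanding the exponential shows that their SE kernel matrix is

$$\eta\,(\mathbf 1\mathbf 1^\top+s^2\Pi+H),\qquad H=\sum_{j\ge2}\frac{s^{2j}}{j!}\Pi^{\circ j},\qquad\eta=e^{-\|v_x\|^2}\in[1/e,1].$$

The entrywise power $\Pi^{\circ j}$ is a principal submatrix of the projection $\Pi^{\otimes j}$. Hence $0\preceq H\preceq s^4I$. This has two consequences.

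- The ball $\mathcal F$ contains every $g\in V_q$ with $\|g\|_2\le s/2$.
- Every $f\in\mathcal F$ can be written as $f=a+g+\zeta$, where $a$ is constant, $g\in V_q$, $\|g\|_2\le s$, and $\|\zeta\|_\infty\le s^2$.

By the first, Lemma 12 applies with scale $s/2$ and gives $R_{\rm nc}=\Omega(q^5)$. By (3), $R_{\rm n}+\sqrt T=O(q^{9/2})$.

For $R_{\rm c}$, regard $\zeta$ as additional corruption, of total size at most $Ts^2=C$. Run the algorithm of Lemma 13 with budget $4C$, but subtract from $\bar y$ its average over actions before computing $\hat f$. This removes $a$ and at most doubles the $\ell_1$ error. Phase 2 uses only differences of rewards, so $a$ does not affect it.

The proof of Lemma 13 now applies to $g$. Since $sT=nC$, the calculation in the proof of Theorem 4(ii) bounds the regret for $g$ by $O(nC/\sqrt q)=O(q^{9/2})$. The regret for $f$ exceeds this by at most $2Ts^2=2C$. Hence $\Lambda=\Omega(\sqrt q)=\Omega(n^{1/4})$. $\blacksquare$

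### E.3 Proof of Theorem 8

Here $f(x)=\langle\theta,x\rangle$ with $\|\theta\|_2\le1$. The parameters satisfy $C^{2-p}=d^{2/p'+2\kappa}$, so $T\le2dC^{2-p}$.

**Both disturbances.** Draw a coordinate $i$ uniformly. Let $f(x)=x_i/8$ and $c(x)=f(x)\mathbf 1\{|x_i|>1/C\}$. Since $\sum_i|x_i|^p\le1$,

$$\mathbb E|c(x)|\le\frac{C^{p-1}}{8d}\le\frac C{4T},\qquad\mathbb E\big(f(x)-c(x)\big)^2\le\frac{C^{p-2}}{64d}\le\frac1{32T}.$$

Lemma 11 with $\omega=1/4$ gives $R_{\rm nc}\ge T/16$.

**Either disturbance alone.** Let $m=\lceil d^{2/p'+3\kappa/2}\rceil$. The learner plays at most $2d$ actions $m$ times each, at a cost of $O(dm)=O(Td^{-\kappa/2})$. If rounds remain, it forms an estimate $\hat\theta$ and commits to a maximizer of $\langle\hat\theta,\cdot\rangle$. By Hölder's inequality, this action has gap at most $2\|\hat\theta-\theta\|_{p'}$.

Under noise alone, play the coordinate vectors and use the sample means. Then

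$$\mathbb E\|\hat\theta-\theta\|_{p'}=O_p(d^{1/p'}/\sqrt m)=O_p(d^{-3\kappa/4}).$$

Under corruption alone, play the rows of $I$ and of Kashin's matrix $U$, scaled by $d^{1/2-1/p}$ so that they lie in the $\ell_p$ ball. Choose any $\hat\theta$ whose absolute residuals sum to at most $C$. Such a vector exists, since $\theta$ is one. By the triangle inequality and Kashin's theorem,

$$c_0\,m\,d^{1/p'}\|\hat\theta-\theta\|_2\le2C .$$

Hence $\|\hat\theta-\theta\|_{p'}\le\|\hat\theta-\theta\|_2=O(d^{-\kappa/2})$. In both cases, the regret is $O_p(Td^{-\kappa/2})$. $\blacksquare$
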